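# Correcting Noisy Segmentation Labels from Few Clean Images: A One-Variable Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotators often draw object boundaries too wide or too narrow, and a segmentation network inherits this bias. Yao et al. (2023) remove it by shifting the predicted signed distance function, and their main theorem bounds the number of clean images needed to choose the shift. Their proof uses a concentration inequality at every pixel and a union bound. We give a proof consisting of one triangle inequality and one scalar tail bound. It also improves the factor $\log(2|I|/\alpha)$ in the sample size to $\log(1/\alpha)$, where $|I|$ is the number of pixels and $\alpha$ is the failure probability. The original argument takes the bias to be constant. We determine when this premise holds for one-step Markov noise, and show that the original conclusion fails otherwise. Our bound holds in both cases, with an extra term that is zero for constant bias.

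## 1 Introduction

Segmentation masks are expensive to draw, and their errors tend to be systematic. If the annotators consistently include a rim of background, even a perfectly trained network will include it too. A few carefully annotated images can reveal this bias, so it is useful to know how many are needed.

Yao et al. (2023) answer this question for a simple correction rule. Suppose the worst-pixel error of the network, relative to the noisy Bayes prediction, has mean at most $\varepsilon_0$ and never exceeds $\varepsilon_1$. Their Theorem 1 says that, for $\varepsilon>\varepsilon_0$,

$$
V\ge \frac{\varepsilon_1^2}{2(\varepsilon-\varepsilon_0)^2}\log\frac{2|I|}{\alpha} \tag{1}
$$

clean images bring the mean worst-pixel error after correction to at most $\varepsilon+\varepsilon_0$, with probability at least $1-\alpha$. The proof applies a two-sided Hoeffding inequality at each pixel and compares each pixel's mean error with $\varepsilon_0$. It then covers the event of a poor bias estimate by $|I|$ pixel events, sums their probabilities, and transfers the result to the corrected function.

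We observe that the bias cancels in the corrected function, and that the remainder is controlled by the very quantity in the hypotheses, namely one number per image. The pixel events, the covering argument, the union bound and the lower tails are all unnecessary.

The statement itself needs one clarification. The original proof uses the identity $\tilde\phi=\phi+\Delta$ between the noisy and true signed distance functions, with one constant $\Delta$ for all images and pixels. This identity is taken from Lemma 1 of that paper, but it is false in general, and without it the theorem is false too (Section 4). We therefore prove an inequality that needs no assumption on the bias and gives the original conclusion whenever the identity holds. Our contributions are as follows.

- We give a short, self-contained proof of the validation size theorem. It covers the full range of $\varepsilon_0,\varepsilon_1,\varepsilon,\alpha$, and the required sample size has no explicit dependence on the image size.
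- Separately, we compute the bias directly from the noise model. This shows that our theorem gives the original guarantee in every case of that model where the guarantee is true.

## 2 Related Work

Work on noisy segmentation labels includes studies of how networks respond to noise and methods that repair the labels. In the first group, Vorontsov & Kadoury (2021) find that biased errors do much more harm than unbiased ones. In the second, Liu et al. (2022) exploit early learning, Yao et al. (2023) use a clean validation set, and Shimaya & Saiko (2026) replace that set by a foundation model. The closest work is Yao et al. (2023), which contains the only earlier proof of the theorem that we know. The noise model, the algorithm, the separation of network error from bias, and the use of Hoeffding's inequality for this problem are theirs.

**Concentration and Distance Functions.** Our tools are classical. Taking a norm before applying concentration is a standard device. The tail bound is due to Hoeffding (1963), and we reproduce its proof by exponential tilting (Boucheron et al., 2013, Lemma 2.2). Bálint et al. (2019) study when offsetting a set in a normed space corresponds to shifting its signed distance function. The regularity condition in our Lemma 1 is the familiar condition that a mask be morphologically closed or open (Serra, 1982).

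## 3 Method

The idea is as follows. After correction, the error at a test pixel is an average of differences between the residual at that pixel and the residual at a validation pixel. A constant bias cancels in each difference. Only network errors remain, and we bound each by the largest error in its own image. The validation set then enters through a single nonnegative average. Section 3.1 recalls the noise model, and Section 3.2 states the results.

**Notations.** Let $I$ be the $H\times W$ pixel grid, with the shortest-path distance $d$ of the four-neighbor graph. For $f:I\to\mathbb R$, write $\|f\|=\max_{s\in I}|f(s)|$. A random image $X$ has true mask $c(X)$, with foreground $F$ and background $B$. The layer $\partial B$ consists of the background pixels adjacent to $F$, and $\partial F$ is defined symmetrically.

The noisy Bayes mask $\tilde c(X)$ marks a pixel as foreground when its noisy label is foreground with probability at least $1/2$. The trained network $\hat c$ is held fixed. The validation images $X_1,\dots,X_V$, with $V\ge1$, are independent copies of $X$ and come with their true masks. The masks $c(X),\tilde c(X),\hat c(X)$ each contain both labels, so that their distance functions are finite.

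### 3.1 The One-Step Noise Model

The theorem of Yao et al. is set in the one-step case of their Markov process.

**Definition 1 (One-Step Markov Noise).** Select the layer $\partial B$ with probability $\theta_1$, and $\partial F$ otherwise. Flip each pixel of the selected layer independently with probability $\theta_2$. Then flip each still unchanged pixel of $I$ independently with probability $\theta_3$.

### 3.2 Label Correction by Cancelling Bias

**Definition 2 (Signed Distance Function).** Fix $\kappa\in\{0,\frac12\}$. The signed distance function of a mask is $d(s,F)-\kappa$ for $s\in B$, and $-d(s,B)+\kappa$ for $s\in F$.

The choice $\kappa=0$ is the formula of Yao et al. The choice $\kappa=\frac12$ is the common convention that measures distance to the interface midway between the two layers.

Let $\phi_X,\tilde\phi_X,\hat\phi_X$ be the signed distance functions of $c(X),\tilde c(X),\hat c(X)$. Define the *bias* and its *spread* by

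$$
b_X=\tilde\phi_X-\phi_X,\qquad \omega=\sup_{X,X',s,r}|b_X(s)-b_{X'}(r)|.
$$

Thus the identity $\tilde\phi=\phi+\Delta$ says exactly that $\omega=0$. The next lemma determines when this happens. It is not used in the proof of the theorem.

**Lemma 1.** *Under Definition 1, put $p=\theta_2\min(\theta_1,1-\theta_1)$ and suppose $p+(1-p)\theta_3<\frac12$. Let $L$ be the set where $\tilde c(X)$ and $c(X)$ differ. Call a mask regular if every pixel of $L$ has a neighbor outside $L$ with the same true label.*

1. *The set $L$ is $\emptyset$, $\partial B$ or $\partial F$, and the case depends only on $\theta_1,\theta_2,\theta_3$. If $L=\emptyset$, then $b_X=0$.*
2. *If $L\ne\emptyset$, then $b_X$ is constant on $I$ if and only if $\kappa=\frac12$ and the mask is regular. For a regular mask and either value of $\kappa$,*
$$
b_X=\mp\big(1+(1-2\kappa)\mathbf 1_L\big),
$$
*with the minus sign for $L=\partial B$ and the plus sign for $L=\partial F$.*

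The hypothesis makes the original requirement $\theta_3\ll0.5$ precise. It holds for all sufficiently small $\theta_3$, except at the tie $(\theta_1,\theta_2)=(\frac12,1)$. For regular masks, the lemma gives $\omega=0$ when $\kappa=\frac12$, and $\omega\le1$ when $\kappa=0$.

The algorithm of Yao et al. subtracts the mean validation residual from the prediction:

$$
\hat\Delta=\frac1{V|I|}\sum_{v=1}^V\sum_{r\in I}\big(\hat\phi_{X_v}(r)-\phi_{X_v}(r)\big),\qquad \phi'_X=\hat\phi_X-\hat\Delta. \tag{2}
$$

The corrected foreground is $\{s:\phi'_X(s)\le0\}$.

**Theorem 1.** *Let $\varepsilon_0,\varepsilon_1>0$ satisfy $\mathbb E_X\|\hat\phi_X-\tilde\phi_X\|\le\varepsilon_0$ and $\sup_X\|\hat\phi_X-\tilde\phi_X\|\le\varepsilon_1$. Let $\varepsilon>\varepsilon_0$ and $0<\alpha\le1$. If*

$$
V\ge\frac{\varepsilon_1^2}{2(\varepsilon-\varepsilon_0)^2}\log\frac1\alpha, \tag{3}
$$

*then, with probability at least $1-\alpha$ over the validation set,*

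$$
\mathbb E_X\|\phi'_X-\phi_X\|\le\varepsilon+\varepsilon_0+\omega. \tag{4}
$$

*In particular, for constant bias, $P\big(\mathbb E_X\|\phi'_X-\phi_X\|\le\varepsilon+\varepsilon_0\big)\ge1-\alpha$.*

Both results are proved in Appendix A.1. Since (1) implies (3), the last assertion contains the theorem of Yao et al. The proof uses no property of the grid, the distance convention or the noise. It therefore applies equally to 3D volumes, to the tie excluded in Lemma 1, and to any number of Markov steps.

## 4 Examples

**Validation Size.** For $256\times256$ images and $\alpha=0.05$, the logarithm is about $14.8$ in (1) and about $3.0$ in (3). The same guarantee thus needs roughly one fifth as many clean images.

**Nonconstant Bias.** The term $\omega$ cannot be deleted from (4). Let $W\ge4$, and let the background of every image consist of columns $1$, $W-1$ and $W$. Take $\theta_1=\theta_2=0.9$ and $\theta_3\le0.1$. Then $L=\partial B$, so only column $W$ is background in $\tilde c(X)$. The bias is $-W+2\kappa$ in column $1$ and $-1$ in column $W$.

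Now take the perfect network $\hat c=\tilde c$. Then $\phi'_X-\phi_X=b_X-\hat\Delta$, so for every validation set

$$
\|\phi'_X-\phi_X\|\ge\tfrac12\big(\max_s b_X(s)-\min_s b_X(s)\big)\ge\tfrac12(W-2). \tag{5}
$$

Yet the hypotheses on the network hold for all $\varepsilon_0,\varepsilon_1>0$, so $\varepsilon+\varepsilon_0$ can be arbitrarily small. Hence the original statement, read without the constant-bias premise, is false for both values of $\kappa$.

The first inequality in (5) holds for the perfect network under any image distribution. So the original guarantee fails whenever $b_X$ is nonconstant on $I$ with positive probability. Otherwise, in the setting of Lemma 1, the constant is the same for almost all images, and $\omega=0$ after discarding a null set. In that setting, Theorem 1 therefore proves the original guarantee for exactly those image distributions and noise parameters for which it holds for all networks.

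## Conclusion

The validation size guarantee for spatial correction follows from a cancellation and an upper-tail bound for one average. This argument removes the union bound over pixels and its cost in clean images. It also identifies the only property of the noise that the guarantee uses, the spread of the bias.

## References

C. Bálint, G. Valasek, and L. Gergó. Operations on signed distance functions. *Acta Cybernetica*, 24(1):17–28, 2019.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

S. Liu, K. Liu, W. Zhu, Y. Shen, and C. Fernandez-Granda. Adaptive early-learning correction for segmentation from noisy annotations. In *CVPR*, 2022. arXiv:2110.03740.

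J. Serra. *Image Analysis and Mathematical Morphology*. Academic Press, 1982.

T. Shimaya and M. Saiko. SAM-Correction: Fully adaptive label noise reduction for medical image segmentation. arXiv:2610.32377, 2026.

E. Vorontsov and S. Kadoury. Label noise in segmentation networks: mitigation must deal with bias. arXiv:2107.02189, 2021.

J. Yao, Y. Zhang, S. Zheng, M. Goswami, P. Prasanna, and C. Chen. Learning to segment from noisy annotations: A spatial correction approach. In *ICLR*, 2023. arXiv:2308.02498.

## A Appendix

### A.1 Proofs

The two proofs are independent of each other.

**Proof of Lemma 1.** A pixel changes label with probability $q+(1-q)\theta_3$, where $q=\theta_1\theta_2$ on $\partial B$, $q=(1-\theta_1)\theta_2$ on $\partial F$, and $q=0$ elsewhere. By hypothesis, this probability is below $\frac12$ except possibly on one layer. On that layer it depends only on the parameters. This proves part 1.

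For part 2, exchanging the labels negates the signed distance, so we may assume $L=\partial B$. The noisy Bayes foreground is then $\{s:d(s,F)\le1\}$. Write $\tilde B=B\setminus L$ for its complement. Definition 2 gives

$$
b_X(s)=\begin{cases}-1,&s\in\tilde B,\\ 2\kappa-1-d(s,\tilde B),&s\in L,\\ d(s,B)-d(s,\tilde B),&s\in F.\end{cases}
$$

The second line is identically $-1$ exactly when $\kappa=\frac12$ and $d(s,\tilde B)=1$ on $L$. The latter condition is regularity.

It remains to show that the third line is $-1$ for a regular mask. Every path from $s\in F$ to $\tilde B$ passes through $L\subseteq B$ first, so $d(s,\tilde B)\ge d(s,B)+1$. A background pixel nearest to $s$ lies in $L$ and has a neighbor in $\tilde B$, so equality holds. $\square$

**Proof of Theorem 1.** Put $e_X=\hat\phi_X-\tilde\phi_X$, $Z_v=\|e_{X_v}\|$ and $\bar Z=\frac1V\sum_vZ_v$. By (2), for every image $X$ and pixel $s$,

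$$
|\phi'_X(s)-\phi_X(s)|
=\Big|\frac1{V|I|}\sum_{v,r}\big(e_X(s)-e_{X_v}(r)+b_X(s)-b_{X_v}(r)\big)\Big|
\le\|e_X\|+\bar Z+\omega. \tag{A.1}
$$

Taking the maximum over $s$ and the expectation over $X$ shows that (4) holds whenever $\bar Z\le\varepsilon$. The $Z_v$ are i.i.d. in $[0,\varepsilon_1]$ with mean at most $\varepsilon_0$, so Hoeffding's inequality and (3) give

$$
P(\bar Z>\varepsilon)\le\exp\!\Big(-\frac{2V(\varepsilon-\varepsilon_0)^2}{\varepsilon_1^2}\Big)\le\alpha. \tag{A.2}
$$

This proves the theorem. $\square$

For completeness, we include the standard proof of the first inequality in (A.2). Let $K(\lambda)=\log\mathbb E\exp(\lambda Z_1)$, so that $K(0)=0$ and $K'(0)\le\varepsilon_0$. The second derivative $K''(\lambda)$ is the variance of $Z_1$ under the law reweighted by $\exp(\lambda Z_1-K(\lambda))$. It is at most $\varepsilon_1^2/4$, because $|Z_1-\varepsilon_1/2|\le\varepsilon_1/2$. For $\lambda>0$, Markov's inequality, independence and Taylor's theorem give

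$$
P(\bar Z>\varepsilon)\le\exp\big(V(K(\lambda)-\lambda\varepsilon)\big)\le\exp\big(V(\lambda^2\varepsilon_1^2/8-\lambda(\varepsilon-\varepsilon_0))\big).
$$

Choosing $\lambda=4(\varepsilon-\varepsilon_0)/\varepsilon_1^2$ yields the stated bound.
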